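\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{conseq}{Corollary}[section]
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{agreement}{Convention}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Short proofs of Sorokin's bounds for the maximum of a residual
empirical process and for the mixing coefficient of the ARCH($p$) model.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction.}

Most models of time series with random volatility descend from the ARCH
model of Engle \cite{Engle}. We normalize its constant term to $1$ and take
the other coefficients from a simplex
$\Theta=\{\theta\in\mathbb R^p:\theta_j\ge0,\ \theta_1+\dots+\theta_p\le R\}$.

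\begin{definition}
An ARCH($p$) process with parameter $a\in\Theta$ satisfies
\begin{equation}\label{arch}
y_t=\sigma_t(a)\varepsilon_t,\qquad
\sigma_t^2(\theta):=1+\theta_1y_{t-1}^2+\dots+\theta_py_{t-p}^2,
\qquad t\in\mathbb Z,
\end{equation}
where the $\varepsilon_t$ are i.i.d.\ with distribution function $G$ and
density $g>0$.
\end{definition}

\begin{condition}\label{c_stat}
$\mu:=E\varepsilon_1^2<\infty$, and for a fixed $\kappa\in(0,1)$ the
parameter lies in $\Theta_0:=\{a\in\Theta:\mu(a_1+\dots+a_p)\le\kappa\}$.
\end{condition}
We work with the strictly stationary solution of (\ref{arch}). It is a
function of the present and past innovations, and $Ey_t^2\le\mu/(1-\kappa)$
(see \cite{GKL}). Write $Y_t=(y_t,\dots,y_{t-p+1})$.

\begin{agreement}
Unmarked sums run over $t=1,\dots,n$. The Euclidean norm is $|\cdot|$, the
$L^m(P)$ norm is $\|\cdot\|_m$, and $\osc$ is the diameter of a set of
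values. Constants $C$ depend neither on $n$ nor on the parameter of the
process. For identically distributed $f_1,\dots,f_n$ we put
$\nu_n(f):=n^{-1/2}\sum(f_t-Ef_t)$. The variables $u_t:=G(\varepsilon_t)$
are uniform on $(0,1)$.
\end{agreement}

\begin{definition}
Let $\varepsilon_t(\theta):=y_t/\sigma_t(\theta)$ and
$G_n(x,\theta):=n^{-1}\sum I\{\varepsilon_t(\theta)\le x\}$. The residual
empirical process with weight $\varphi:\mathbb R^p\times\Theta\to\mathbb R^p$
and its drift are
\begin{align*}
W_n(x,\theta)&:=n^{-1/2}\sum\varphi(Y_{t-1},\theta)
 [I\{\varepsilon_t(\theta)\le x\}-G_n(x,\theta)],\\
b^a(x,\theta)&:=\operatorname{cov}\bigl(\varphi(Y_0,\theta),
 I\{\varepsilon_1(\theta)\le x\}\bigr).
\end{align*}
\end{definition}

Processes of this kind were studied in \cite{KO} for autoregression and in
\cite{Boldin}, \cite{Vyazilov} for ARCH and GARCH models. Their linear
expansions hold at distance $O(n^{-1/2})$ from $a$. To show that an
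estimator lies this close to $a$, one wants a bound on all of $\Theta$: for
every $\rho>0$,
\begin{equation}\label{goal}
\sup_{x,\theta}\bigl(|W_n(x,\theta)-n^{1/2}b^a(x,\theta)|
-\rho n^{1/2}|\theta-a|\bigr)^+=O_p(1).
\end{equation}

Sorokin \cite{S} obtained two results for this purpose. The first
\cite[Corollary 3.3]{S} is a geometric bound, uniform in $a$, for the strong
mixing coefficient of $\{y_t\}$. The second and principal one
\cite[Theorem 3.3]{S} is a bound of the form (\ref{goal}) for a general
empirical process whose predictable weights and thresholds depend on a
parameter $z$. We give short proofs of both.

The proof of the second result in \cite{S} brackets the thresholds by shifts
that are linear in $z$. Because these shifts still vary with $z$, it needs a
countable partition of the state space, a maximal inequality over infinitely
many thresholds, and a separate argument away from the true parameter $z^0$.
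Five auxiliary statements precede it. Our observation is that for a
\emph{fixed} predictable shift the maximum over $x$ has a bound that does not
depend on the shift (Lemma \ref{l_shift}). On a ball of radius $r$ about
$z^0$, finitely many fixed shifts give accuracy $\rho r$, and their number
does not depend on $r$. A geometric series over $r=2^jn^{-1/2}$ then
finishes the proof. The only result quoted is the covariance inequality for
strong mixing.

This gives Theorem \ref{t_main}. It assumes summable square roots of the
mixing coefficients, a fourth moment of the weight at $z^0$, a square
integrable Lipschitz constant in $z$, and a continuity condition in $x$.
Sorokin's theorem follows as Corollary \ref{c_sorokin}, with $2$ in place of
his $4+\beta$ moments for the derivatives of the thresholds, and with no
continuity assumption on the derivatives of the weights. We read three of
his hypotheses as his proof uses them: the weight at $z^0$ has four moments,
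the modulus of continuity stands inside the expectation, and the parameter
set allows the mean value theorem. Examples at the end of the paper show
that the statement is false if any of the three is dropped.

The separate tools are known. The martingale decomposition, the use of
fourth moments and the truncation of the Lipschitz constant all occur in
\cite{S}. Lemma \ref{l_shift} is a relative of the results of Koul and
Ossiander \cite{KO} on small random shifts, and is proved by Kolmogorov's
dyadic chaining. Splitting the parameter set into shells goes back to Huber
\cite{Huber}; Kim and Pollard \cite[Lemma 4.1]{KP} use it for a bound of the
same shape with independent data. The general bracketing theorems of
\cite{AP}, \cite{DMR}, \cite{DKMW} give tightness of the whole process, but
assume more about the dependence than Theorem \ref{t_main} does.

The mixing bound is Theorem \ref{t_mix}. It needs Condition \ref{c_stat} and
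an absolutely continuous density with $\int|xg'(x)|dx<\infty$. Fryzlewicz and
Subba Rao \cite{FSR} proved such a bound for time-varying ARCH processes by
comparing conditional densities. We combine that comparison with the
one-shot coupling of Roberts and Rosenthal \cite{RR}, which was applied to
ARCH chains in \cite{SR}. This removes the series expansions and the
truncation used in \cite{S} and \cite{FSR}.

Section \ref{s_appl} contains the applications: the bound (\ref{goal}) for
Lipschitz weights with four moments, and robustness of two estimators with
bounded weights. Section \ref{s_main} proves the main results. Its two
subsections are independent of each other and of Section \ref{s_appl}.

\section{Application to MD and GM estimators.}\label{s_appl}

We use two further conditions.
\begin{condition}\label{c_dens}
$g$ is absolutely continuous and $J:=\int|g(x)+xg'(x)|\,dx<\infty$.
\end{condition}
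\begin{condition}\label{c_phi}
For $\theta,\theta'\in\Theta$,
$$
|\varphi(U,\theta)|\le\Phi(U),\qquad
|\varphi(U,\theta)-\varphi(U,\theta')|\le M(U)|\theta-\theta'|,
$$
where $\sup_{a\in\Theta_0}E[\Phi^4(Y_0)+M(Y_0)]<\infty$.
\end{condition}
They follow from Conditions 2.1 and 2.2 of \cite{S}, with the derivative
bound taken on all of $\Theta$, as it is used there. Note that
$|xg(x)|\le J$.

\subsection{The maximum of the residual process in the ARCH($p$) model.}

In \cite[Corollary 2.1]{S}, (\ref{goal}) is deduced from the general theorem
using $E|y_0|^{8+\beta}<\infty$. The conditions there do not imply this: a
Gaussian ARCH(1) process with $\mu=1$ and $3^{-1/2}\le a_1<1$ has
$Ey_0^4=\infty$ \cite{Engle}. We therefore argue directly from Lemma
\ref{l_shift}, using only $Ey_0^2<\infty$.

For this application alone we quote a moment inequality. If $\{h_t\}$ is
stationary and bounded, with strong mixing coefficients
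$\alpha(k)\le e^{-ck}$, $c>0$, then for $m\ge1$
\begin{equation}\label{ros}
\|\nu_n(h)\|_m\le C(c,m)\bigl(\|h\|_3+n^{-1/2}(1+\log^2n)\|h\|_\infty\bigr).
\end{equation}
This is the integrated form \cite[Proposition 1]{DKMW} of the Bernstein
inequality \cite[Theorem 2]{MPR}, with the variance term estimated by
(\ref{dav}) below.

\begin{prop}\label{p_arch}
Under Conditions \ref{c_stat}, \ref{c_dens} and \ref{c_phi}, for every
$\rho>0$ the mean of the left side of (\ref{goal}) is bounded uniformly in
$n$ and $a\in\Theta_0$.
\end{prop}
\textbf{Proof.} With $I=I\{\varepsilon_t(\theta)\le x\}$,
$$
W_n-n^{1/2}b^a=\nu_n(\varphi I)-G_n\nu_n(\varphi)-(E\varphi)\nu_n(I).
$$
Here $\nu_n(\varphi)$ is the limit of $\nu_n(\varphi I)$ as $x\to\infty$, and
$\nu_n(I)$ is the case $\varphi=1$. So it suffices to treat
$\nu_n(f_{x,\theta})$, where $f_{x,\theta}=\varphi I$ and $\varphi$ is scalar
and nonnegative. We may multiply $\varphi$ by $I\{\Phi\le n^{1/4}\}$, since
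the maximal error has mean at most
$2n^{1/2}E\Phi I\{\Phi>n^{1/4}\}\le2E\Phi^4$.

We have $I=I\{u_t\le G(x\sigma_t(\theta)/\sigma_t(a))\}$. This threshold
increases in $x$. It is Lipschitz in $\theta$ with constant $J|Y_{t-1}|^2$,
whose mean is bounded. By the Cauchy--Schwarz inequality, on the set
$x_1\le x\le x_2$, $|\theta-\theta'|\le\eta$,
\begin{equation}\label{oscf}
E\osc f_{x,\theta}\le
C\eta+C\bigl(P\{x_1<\varepsilon_1(\theta')\le x_2\}+\eta\bigr)^{1/2}.
\end{equation}
Cover $\Theta$ by at most $Cn^p$ balls of radius $1/n$ centred in $\Theta$.
For each centre $\theta'$, cut the line into $n$ intervals of equal
probability for $\varepsilon_1(\theta')$. This gives at most $Cn^{p+1}$
cells. On each of them the supremum $f^+$ and the infimum $f^-$ of
$f_{x,\theta}$ satisfy $n^{1/2}E(f^+-f^-)\le C$.

Choose a point $(x',\theta')$ in the cell, and put
$r=1+n^{1/2}|\theta'-a|$ and $h^\pm=f^\pm-f_{x',a}$. Then
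$|h^\pm|\le\min(\Phi,n^{1/4})$, and (\ref{oscf}) gives
$\|h^\pm\|_1\le Cr^{1/2}n^{-1/4}$. Hence
$$
\|h^\pm\|_3\le\|h^\pm\|_1^{1/9}\|h^\pm\|_4^{8/9}\le Cr^{1/2}n^{-1/36}.
$$
As $h_t^\pm$ is a function of $y_t,\dots,y_{t-p}$, Theorem \ref{t_mix} and
the trivial bound $\alpha\le1/4$ allow us to use (\ref{ros}) with one $c$ for
all $a$. For $m=36(p+1)$ we get $\|\nu_n(h^\pm)\|_m\le Cr^{1/2}n^{-1/36}$.
So the maximum $V$ of $r^{-1/2}|\nu_n(h^\pm)|$ over all cells and both signs
has $EV^m\le C$. By the bracket inequality (\ref{bracket}), on each cell
$$
|\nu_n(f_{x,\theta})|\le|\nu_n(f_{x',a})|+Vr^{1/2}+C
\le\sup_{x'}|\nu_n(f_{x',a})|+\frac{V^2}{4\rho}+\rho r+C.
$$
Finally, $r\le2+n^{1/2}|\theta-a|$, and the last supremum has bounded mean by
Lemma \ref{l_shift} with zero shift and Theorem \ref{t_mix}. $\Box$

\subsection{Robustness against gross errors.}

Let $F$ be a distribution function and $\psi$ a function of bounded
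variation. A minimum distance (MD) estimator minimizes
$\int|W_n(x,\theta)|^2dF(x)$ over $\Theta$. A generalized M (GM) estimator
is a solution in $\Theta$ of $\int W_n(x,\theta)\,d\psi(x)=0$. Suppose that
each observation is replaced by an arbitrary value with probability at most
$\gamma$, and let $W_n^\gamma$ and the estimator $\hat a$ be computed from
these data. The next statement contains \cite[Theorem 2.1]{S}.

\begin{thm}
Assume Conditions \ref{c_stat}, \ref{c_dens}, \ref{c_phi} and
$|\varphi|\le L$. Assume that for some $c>0$ and all $a\in\Theta_0$,
$\theta\in\Theta$,
$$
\|b^a(\cdot,\theta)\|_{L^2(F)}\ge c|\theta-a|\ \ \text{(MD)},\qquad
\Bigl|\int b^a(x,\theta)\,d\psi(x)\Bigr|\ge c|\theta-a|\ \ \text{(GM)}.
$$
Then $E|\hat a-a|\le C\gamma+o(1)$ as $n\to\infty$, uniformly in
$a\in\Theta_0$ and in the contamination.
\end{thm}
\textbf{Proof.} Let $e=\sup_{x,\theta}|n^{-1/2}W_n^\gamma-b^a|$. Changing a
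fraction $\pi$ of the vectors $(y_t,\dots,y_{t-p})$ changes $n^{-1/2}W_n$ by
at most $5L\pi$, and here $E\pi\le(p+1)\gamma$. Since $\rho$ in Proposition
\ref{p_arch} is arbitrary, $Ee\le5L(p+1)\gamma+o(1)$. For MD, minimality and
$b^a(x,a)=0$ give
$$
c|\hat a-a|\le e+n^{-1/2}\|W_n^\gamma(\cdot,\hat a)\|_{L^2(F)}
\le e+n^{-1/2}\|W_n^\gamma(\cdot,a)\|_{L^2(F)}\le2e.
$$
For GM, $c|\hat a-a|\le e\int|d\psi|$. $\Box$

\section{Main results.}\label{s_main}

\subsection{A mixing bound uniform in the parameter.}

The strong mixing coefficient of two $\sigma$-algebras is the supremum of
$|P(A\cap B)-P(A)P(B)|$ over $A$ in the first and $B$ in the second. Let
$\alpha(t)$ be this coefficient for $\sigma\{y_k,k\le0\}$ and
$\sigma\{y_k,k\ge t\}$.

\begin{thm}\label{t_mix}
Under Conditions \ref{c_stat} and \ref{c_dens}, for all $a\in\Theta_0$ and
$t\ge1$,
$$
\alpha(t)\le\frac{pJ}{2(1-\kappa)}\,\kappa^{t/p}.
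$$
\end{thm}
\textbf{Proof.} The density $g_s(y)=s^{-1/2}g(s^{-1/2}y)$ of
$s^{1/2}\varepsilon_1$ satisfies $\int|\partial_sg_s|\,dy=J/(2s)$. Hence
$\int|g_s-g_{s'}|\,dy\le J|s-s'|/2$ for $s,s'\ge1$.

Let $P_U$ be the law of $(y_1,y_2,\dots)$ started from $Y_0=U$. Its
finite-dimensional densities are $\prod_kg_{s_k}(y_k)$, where
$s_k=\sigma_k^2(a)$. Replace $U$ by $U'$, keeping $y_1,y_2,\dots$ fixed. The
differences $s_k-s_k'$ do not depend on $y_1,y_2,\dots$, and
$\sum_k|s_k-s_k'|\le(\kappa/\mu)\sum_j|U_j^2-U_j'^2|$. Changing the factors
one at a time, we obtain for cylinder sets $B$, and hence for all Borel sets,
\begin{equation}\label{tv}
|P_U(B)-P_{U'}(B)|\le\frac{J\kappa}{4\mu}\sum_{j=1}^p|U_j^2-U_j'^2|.
\end{equation}

Take a copy $(y_k')_{k\le0}$ of the past, independent of all the
$\varepsilon_k$, and continue it by (\ref{arch}) with the same
$\varepsilon_1,\varepsilon_2,\dots$. The numbers $m_k=E|y_k^2-y_k'^2|$ are at
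most $2\mu/(1-\kappa)$, and $m_k\le\kappa\max(m_{k-1},\dots,m_{k-p})$ for
$k\ge1$. By induction, $m_k\le2\mu\kappa^{k/p}/(1-\kappa)$ for all $k$.

The vector $Y_{t-1}'$ has the stationary law and is independent of any
$A\in\sigma\{y_k,k\le0\}$. By the Markov property, the covariance of $I_A$
and $I\{(y_t,y_{t+1},\dots)\in B\}$ equals
$EI_A[P_{Y_{t-1}}(B)-P_{Y_{t-1}'}(B)]$. By (\ref{tv}) its modulus is at most
$J\kappa(m_{t-1}+\dots+m_{t-p})/(4\mu)$, which gives the claim. $\Box$

\medskip
For $t>p$ the coefficient in \cite[Corollary 3.3]{S} is at most
$\alpha(t-p)$, so that result follows.

\subsection{The maximum of a general empirical process.}

Let $\{\xi_t\}$ be a stationary process adapted to
$\mathcal F_t=\sigma\{\varepsilon_k,k\le t\}$, and let
$\Xi_t=(\xi_t,\xi_{t-1},\dots)$. Let $z^0\in Z\subset\mathbb R^q$, and let
$\lambda(z,U)$ and $\Delta(x,z,U)$ be real Borel functions of
$x\in\mathbb R$, $z\in Z$, $U\in\mathbb R^\infty$. The process and the
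functions may depend on a parameter $\tau$, which we omit. A function
$f(U,u)$ stands for the sequence $f_t=f(\Xi_{t-1},u_t)$, and we omit the
argument $U$ as well. The process to be bounded is
$$
T_n(x,z):=\nu_n\bigl(\lambda(z)I\{\varepsilon\le\Delta(x,z)\}\bigr)
=\nu_n\bigl(\lambda(z)I\{u\le v+S(v,z)\}\bigr),
$$
where $v=G(x)$ and $S(v,z):=G(\Delta(x,z))-v\in[-1,1]$.

Let $\mathcal A$ be a $\sigma$-algebra of Borel subsets of
$\mathbb R^\infty$. Let $\alpha_t$ be the strong mixing coefficient of
$\sigma\{\Xi_0\}$ and $\Xi_t^{-1}\mathcal A$, and put
$Q=\sum_{t\ge0}\alpha_t^{1/2}$.

\begin{agreement}
In statements about $T_n$, $\mathcal A$ is generated by all the $\lambda(z)$
and $\Delta(x,z)$. As in \cite{S}, suprema and infima of $\lambda$ and $S$
over the parameters are taken to be $\mathcal A$-measurable. For those used
below this is automatic if $\Delta$ is right-continuous in $x$.
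\end{agreement}

We need two standard facts. First, if $f^-\le f\le f^+$, then
\begin{equation}\label{bracket}
|\nu_n(f)|\le\max_\pm|\nu_n(f^\pm)|+n^{1/2}E(f^+-f^-).
\end{equation}
Second, if $\sigma\{X\}$ and $\sigma\{X'\}$ have mixing coefficient $\alpha$
and $m>2$, then by Davydov's inequality \cite[Corollary A.2]{HH}
\begin{equation}\label{dav}
|\operatorname{cov}(X,X')|\le8\alpha^{1-2/m}\|X\|_m\|X'\|_m.
\end{equation}
In particular, $\|\nu_n(f)\|_2\le4Q^{1/2}\|f\|_4$ for
$\mathcal A$-measurable $f$.

\begin{lemma}\label{l_shift}
If $w\ge0$ and $s\in[-1,1]$ are $\mathcal A$-measurable, then for all $n$
$$
\Bigl\|\sup_{0\le v\le1}|\nu_n(wI\{u\le v+s\})|\Bigr\|_2
\le(24+8Q^{1/2})\|w\|_4.
$$
\end{lemma}
\textbf{Proof.} Let $\|w\|_4=1$. Given the past, the event $\{u\le v+s\}$ has
probability $\pi_v=\int_{-1}^vI\{0<y+s<1\}\,dy$. Write the process as
$M(v)+\nu_n(w\pi_v)$. For the second term,
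$$
\Bigl\|\sup_v|\nu_n(w\pi_v)|\Bigr\|_2
\le\int_{-1}^1\|\nu_n(wI\{0<y+s<1\})\|_2\,dy\le8Q^{1/2}.
$$

An increment of $n^{1/2}M$ over an interval of length $h\ge1/n$ is the last
term $X_n$ of a martingale whose differences $e_t$ satisfy
$E(e_t^k\mid\mathcal F_{t-1})\le hw_t^k$ for $k=2,4$. We have
$$
(X+e)^4\le X^4+4X^3e+8X^2e^2+3e^4,\qquad
EX_{t-1}^2w_t^2\le\|X_{t-1}\|_4^2\le\|X_n\|_4^2.
$$
Summing over $t$ gives $\|X_n\|_4^4\le8nh\|X_n\|_4^2+3nh$. As $nh\ge1$, it
follows that $\|X_n\|_4^2\le9nh$. So the increment of $M$ has $L^4$ norm at
most $3h^{1/2}$. The same argument with $h=1$ gives $\|M(0)\|_4\le3$.

Let $2^m\le n<2^{m+1}$. For $k\le m$, the largest modulus of the $2^k$
increments over dyadic intervals of length $2^{-k}$ has $L^4$ norm at most
$2^{k/4}\cdot3\cdot2^{-k/2}$. Each $[0,i2^{-m}]$ is a union of dyadic
intervals, at most one of each length. Therefore
$$
\Bigl\|\max_{0\le i\le2^m}|M(i2^{-m})|\Bigr\|_4
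\le3+3\sum_{k\ge0}2^{-k/4}<22.
$$
Since $wI\{u\le v+s\}$ increases in $v$, (\ref{bracket}) shows that the
supremum of the whole process exceeds its maximum on this grid by at most
$n^{1/2}2^{-m}Ew\le2$. $\Box$

\begin{thm}\label{t_main}
Suppose that the following hold with a constant $K$ and a function $\omega$
that do not depend on $\tau$, where $\omega(\eta)\to0$ as $\eta\to0$.

(A) $Q\le K$, $\diam Z\le K$ and $\|\lambda(z^0)\|_4\le K$.

(B) Almost surely, $\lambda(z)$ and all the $S(v,z)$ are Lipschitz in $z$
with a constant $H=H(U)$, and $\|H\|_2\le K$.

(C) $\|\osc_{v\in A}S(v,z)\|_2\le\omega(\eta)|z-z^0|$ for every $z\in Z$ and
every interval $A\subset(0,1)$ of length at most $\eta$.

Then for every $\rho>0$, uniformly in $n$ and $\tau$,
\begin{equation}\label{main}
\sup_{x\in\mathbb R,\,z\in Z}
\bigl(|T_n(x,z)|-\rho n^{1/2}|z-z^0|\bigr)^+=O_p(1).
\end{equation}
\end{thm}
\textbf{Proof.} Let $z^0=0$. Assume first that $0\le\lambda(z)\le\Lambda$ for
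all $z$, with $\|\Lambda\|_4\le C$.

\emph{One ball.} Fix $r>0$ and an integer $N$. Cut $(0,1)$ into $N$ equal
intervals $A$. Cut $\{z\in Z:|z|\le r\}$ into at most $N^q$ sets $B$ of
diameter at most $2q^{1/2}r/N$. Let $w^\pm$ and $s^\pm$ be the suprema and
infima of $\lambda$ and $S$ on a cell $A\times B$. On this cell
$\lambda(z)I\{u\le v+S(v,z)\}$ lies between the functions
$$
f_v^\pm:=w^\pm I\{u\le v+s^\pm\}.
$$
For any fixed $z_B\in B$, condition (B) gives
$$
w^+-w^-\le H\diam B,\qquad s^+-s^-\le2H\diam B+\osc_{v\in A}S(v,z_B).
$$
By (C) and the Cauchy--Schwarz inequality,
$$
E(f_v^+-f_v^-)\le E(w^+-w^-)+E\Lambda(s^+-s^-)
\le Cr\bigl(1/N+\omega(1/N)\bigr),
$$
with $C$ independent of $r$ and $N$. Choose $N$, the same for all $r$, $n$
and $\tau$, so that the right side is at most $\rho r/4$. Let $V(r)$ be the
maximum of $\sup_v|\nu_n(f_v^\pm)|$ over the at most $2N^{q+1}$ choices of
cell and sign. By (\ref{bracket}) and Lemma \ref{l_shift},
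\begin{equation}\label{ball}
\sup_{x,\,|z|\le r}|T_n(x,z)|\le V(r)+\rho n^{1/2}r/4,\qquad
EV^2(r)\le C_\rho,
\end{equation}
where $C_\rho$ does not depend on $r$, $n$ or $\tau$.

\emph{All balls.} Put $r_j=2^jn^{-1/2}$. Given $z$, take the least $j\ge0$
with $|z|\le r_j$. Then $n^{1/2}|z|\ge2^{j-1}-1/2$. Using (\ref{ball}) and
$V-c\le V^2/(4c)$ for $c>0$, we get
$$
|T_n(x,z)|-\rho n^{1/2}|z|\le\frac\rho2+V(r_j)-\rho2^{j-2}
\le\frac\rho2+\sum_{i\ge0}\frac{V^2(r_i)}{\rho2^i}.
$$
The right side does not involve $x$ or $z$, and its mean is at most
$\rho/2+2C_\rho/\rho$.

\emph{General weights.} Take for $H$ the least Lipschitz constant, which is
$\mathcal A$-measurable. Fix $L>0$, and replace $\lambda(z)$ by $\lambda(0)$
on $\{H>L\}$. The positive and negative parts of the new weight satisfy (B)
and are at most $\Lambda=|\lambda(0)|+KL$. So the case already proved applies
to each of them, with $\rho/3$. The replacement changes $T_n(x,z)$ by at most
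$n^{1/2}|z|R_n$, where
$$
R_n=n^{-1}\sum H_tI\{H_t>L\}+EHI\{H>L\},\qquad ER_n\le2K^2/L.
$$
Thus $P(R_n>\rho/3)\le6K^2/(L\rho)$, and the left side of (\ref{main})
exceeds $c$ with probability at most $6K^2/(L\rho)+C(L,\rho)/c$. Choose first
$L$ and then $c$ large. $\Box$

\medskip
We now pass to the formulation with derivatives used in \cite{S}. Call $Z$
\emph{regular} if any $z,z'\in Z$ are joined in $Z$ by a polygonal line of
length at most $C|z-z'|$ with sides parallel to the axes. Boxes and the
simplex $\Theta$ are regular. An \emph{$\eta$-cell} is a product of an
interval of values of $v$ and a Borel subset of $Z$, each of diameter at most
$\eta$.

\begin{conseq}[Theorem 3.3 of \cite{S}]\label{c_sorokin}
Let $Z$ be a fixed regular compact set. Suppose that $\sup_\tau Q<\infty$,
$\sup_\tau\|\lambda(z^0)\|_4<\infty$, and:

i) $\Delta(x,z^0)=x$.

ii) $G(\Delta(x,z))$ has a vector $d(v,z)$ of partial derivatives in $z$,
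with $\sup_\tau\|d(v_0,z^0)\|_2<\infty$ for some $v_0$, and
$$
\omega_0(\eta):=\sup_\tau\ \sup_{\eta\text{-cells }\Pi}
\bigl\|\osc_\Pi d\bigr\|_2\to0\quad\text{as }\eta\to0.
$$

iii) $\lambda(z)$ has partial derivatives bounded in modulus by $H_0(U)$,
with $\sup_\tau\|H_0\|_2<\infty$.

Then (\ref{main}) holds for every $\rho>0$, uniformly in $n$ and $\tau$.
\end{conseq}
\textbf{Proof.} Take $\eta$ with $\omega_0(\eta)\le1$, and cover the
connected set $(0,1)\times Z$ by finitely many relatively open $\eta$-cells
$\Pi$. Then $D:=\sup|d|\le|d(v_0,z^0)|+\sum_\Pi\osc_\Pi d$ is bounded in
$L^2$. The mean value theorem along polygonal lines gives (B) with
$H=C(H_0+D)$. By i), $S(v,z)$ is the integral of $d(v,\cdot)$ along such a
line from $z^0$ to $z$. So Minkowski's inequality gives (C) with
$\omega=C\omega_0$. $\Box$

\medskip
The conclusion passes to subsets of $Z$. If the functions are differentiable
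in $z$, the sides of the lines may have any direction, and every convex
compact set is allowed.

\medskip
\textbf{Remark.} Here are the three points at which Corollary
\ref{c_sorokin} spells out the hypotheses of \cite{S}. In the examples $G$ is
standard normal and $z^0=0$.

1. \emph{The fourth moment.} Condition iii) of \cite[Theorem 3.3]{S} lists
only two moments of $\lambda(z^0)$. The fourth enters through the conditions
imported from \cite[Theorem 3.2]{S}, which is applied to $f=\lambda(z^0)$.
Two moments are not enough. Let $N_t=\lfloor u_t^{-1/4}\rfloor$,
$$
\xi_t=\sum_{k\ge0}N_{t-k}I\{N_{t-k}>k\},\qquad\lambda(z,U)=U_1,\qquad
\Delta=x.
$$
Then $E\xi_t^2<\infty$, because $EN_t^3<\infty$. The terms with $k\ge t$
vanish outside an event of probability $O(t^{-3})$, so $\alpha_t=O(t^{-3})$
and $Q<\infty$. But $\sum\xi_{t-1}=\sum N_t^2+O_p(1)$, and the i.i.d.\
variables $N_t^2$ have infinite variance. Hence $T_n(+\infty,0)$ is not
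bounded in probability.

2. \emph{The modulus of continuity.} Condition ii) is printed in \cite{S} for
two fixed points $(x,z)$. The proof there applies it to the supremum and
infimum of $d$ over a cell, as we do. The two-point condition is not enough.
Let $A_1,A_2,\dots$ list, for $k=1,2,\dots$ in turn, all unions of $k$ of the
intervals $((i-1)/k^2,i/k^2]$, $1\le i\le k^2$. Their lengths tend to $0$,
and every finite subset of $(0,1)$ lies in infinitely many of them. Take a
smooth $\chi$ supported in $(-1/2,1/2)$ with $0\le\chi\le\chi(0)=1$. Put
$\xi_t=u_t$, $\lambda=1$, $Z=[0,1/2]$ and
$$
G(\Delta(x,z,U))=G(x)+z\sum_{m\ge1}\chi(x+m)I\{U_1\in A_m\}.
$$
Then $d$ is bounded, does not depend on $z$, and is uniformly continuous in
$G(x)$ in every $L^r$, $r<\infty$. Yet as $m\to\infty$ along the sets $A_m$
that contain $u_0,\dots,u_{n-1}$,
$$
T_n(-m,1/2)\to n^{-1/2}\sum I\{u_t\le1/2\}\sim n^{1/2}/2.
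$$
So (\ref{main}) fails for $\rho<1$.

3. \emph{The set $Z$.} In \cite{S} it is only called compact, but the mean
value theorem is applied on it. Compactness is not enough. Take
$Z=[0,1]\cup[2,3]$. Let $\Delta=x$ on the first interval, and on the second
let $\Delta$ be the function $\Delta(x,1/2,U)$ of the previous example. Then
$d\equiv0$, and (\ref{main}) fails for $\rho<1/4$.

\begin{thebibliography}{99}

\bibitem{AP} D. W. K. Andrews, D. Pollard. An introduction to functional
central limit theorems for dependent stochastic processes.
\emph{Internat. Statist. Rev.} 62 (1994), 119--132.

\bibitem{Boldin} M. V. Boldin. Sequential residue empirical processes in the
ARCH model. \emph{Russian Math. Surveys} 57 (2002), 413--414.

\bibitem{DKMW} J. Dedecker, M. Kroll, F. Merlev\`ede, M. Wendler. The
empirical process of strongly mixing data. arXiv:2612.26461 (2026).

\bibitem{DMR} P. Doukhan, P. Massart, E. Rio. Invariance principles for
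absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e
Probab. Statist.} 31 (1995), 393--427.

\bibitem{Engle} R. F. Engle. Autoregressive conditional heteroscedasticity
with estimates of the variance of United Kingdom inflation.
\emph{Econometrica} 50 (1982), 987--1007.

\bibitem{FSR} P. Fryzlewicz, S. Subba Rao. Mixing properties of ARCH and
time-varying ARCH processes. \emph{Bernoulli} 17 (2011), 320--346.

\bibitem{GKL} L. Giraitis, P. Kokoszka, R. Leipus. Stationary ARCH models:
dependence structure and central limit theorem. \emph{Econometric Theory} 16
(2000), 3--22.

\bibitem{HH} P. Hall, C. C. Heyde. \emph{Martingale Limit Theory and Its
Application.} Academic Press, 1980.

\bibitem{Huber} P. J. Huber. The behavior of maximum likelihood estimates
under nonstandard conditions. \emph{Proc. Fifth Berkeley Symp.}, vol.~1
(1967), 221--233.

\bibitem{KP} J. Kim, D. Pollard. Cube root asymptotics. \emph{Ann. Statist.}
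18 (1990), 191--219.

\bibitem{KO} H. L. Koul, M. Ossiander. Weak convergence of randomly weighted
dependent residual empiricals with applications to autoregression.
\emph{Ann. Statist.} 22 (1994), 540--562.

\bibitem{MPR} F. Merlev\`ede, M. Peligrad, E. Rio. Bernstein inequality and
moderate deviations under strong mixing conditions. \emph{High Dimensional
Probability V}, IMS Collections 5 (2009), 273--292.

\bibitem{RR} G. O. Roberts, J. S. Rosenthal. One-shot coupling for certain
stochastic recursive sequences. \emph{Stochastic Process. Appl.} 99 (2002),
195--208.

\bibitem{SR} S. Sixta, J. S. Rosenthal. Convergence rate bounds for iterative
random functions using one-shot coupling. arXiv:2112.03982 (2021).

\bibitem{S} A. A. Sorokin. Uniform bound for strong mixing coefficient and
maximum of residual empirical process of ARCH sequence (in Russian).
arXiv:math/0610747 (2006).

\bibitem{Vyazilov} A. E. Vyazilov. Empirical processes in the
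GARCH(1,1)-model and robust estimation of parameters. \emph{Russian Math.
Surveys} 56 (2001), 990--991.

\end{thebibliography}

\end{document}
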